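# The Threshold for GUE Statistics on the Circular Bus Route of Cuernavaca

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the circular bus route of Baik, Borodin, Deift and Suidan, with $k$ buses on $M$ sites, a packed start and finish, and $k/M$ bounded away from $0$ and $1$. The spacings between arrivals, sampled over the whole journey at a typical checkpoint, have GUE bulk statistics if and only if the duration exceeds an explicit time $T_*\asymp M$ by much more than $\log M$. Below $T_*$, with high probability, no bus moves. In between, the finite Gaussian Unitary Ensembles appear one after another, and the second of them gives exactly the Wigner surmise.

## 1. Introduction

The buses of Cuernavaca, Mexico, run without a timetable, and Krbálek and Šeba [KS] observed that the intervals between their arrivals follow the Gaussian Unitary Ensemble (GUE). Baik, Borodin, Deift and Suidan [BBDS] accounted for this by treating the buses as nonintersecting Poisson walks between two termini. The arrival times then form a Jacobi ensemble, whose spacing distribution tends to that of GUE. They also set up a circular route, on which $k$ buses leave $k$ adjacent sites of $\mathbb Z_M$ and occupy these sites again at time $T$. They left its asymptotics open.

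On the linear route the number of jumps is prescribed, and $T$ is only a unit of time. On the circle the number of jumps is random. The goal of this paper is to determine exactly for which $T$ the GUE spacing law extends to the circle. We assume that $k/M$ stays away from $0$ and $1$, and set

$$m=M-k,\qquad T_*=e^{-1}k^{k/M}m^{m/M}.$$

There are three regimes.

* If $T\le T_*$, then with probability tending to one no bus moves.
* If $T=T_*(1+\tau\log M/M)$ with $\tau\in(2w-1,2w+1)$ fixed, then with probability tending to one exactly $w$ buses pass each checkpoint. Away from the two ends of the initial block, their rescaled arrival times converge to the eigenvalues of a $w\times w$ GUE matrix. For $3<\tau<5$ the limiting spacing law is the Wigner surmise, the formula used in [KS].
* The empirical spacing statistics at a typical checkpoint converge to those of the sine process if and only if $(T-T_*)/\log M\to\infty$. No upper bound on $T$ is needed.

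The last statement averages over arrivals and checkpoints. We make no claim about the correlation kernel at a prescribed point, or about the number variance.

Walks on the discrete circle conditioned never to meet were introduced in [KOR]. Their stationary and time-periodic versions are solved in [G, J] and are related there to the bead process [B]. Mixing times are found in [BT]. The closest analogue of our problem is that of Brownian bridges on a circle, analyzed by Liechty and Wang [LW]; see also [BL] for the associated discrete determinants. That model has a critical time too, but its particles move on both sides of it, and its transition is of third order [FMS]. The transition here resembles the "birth of a cut" in matrix models [E, C], where finite GUEs also occur; see [BGK] for a related free fermion transition. Bulk universality is known for noncolliding walks on the line [GP], for tableaux of dilated Young diagrams [BBFM], and for lozenge tilings of simply connected domains [A]. These results do not cover the circular route.

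In Section 2 we encode the route by a cylindric tableau, and at the end of that section we state the main results. Section 3 treats the double scaling limit near $T_*$. Sections 4 and 5 treat the spacing distribution, for short and long journeys respectively.

The analysis proceeds by comparison with linear routes, and several of its ideas come from elsewhere. Transfer operators for tableau polytopes appear in [BR]. Conditioning a log-gas outside a block of particles follows [BEY]. The Paley–Wiener argument in Lemma 4 adapts Lubinsky's method [L]. Displacement convexity was used to identify local statistics in [EHL].

Finally, for even $k$ the determinant written in [BBDS] for the circle counts some evolutions with a minus sign (see [Fu]). We work with the conditioned walks themselves, for either parity.

## 2. Basic Model

Fix $\kappa\in(0,\frac12]$. Throughout, $\kappa M\le k\le(1-\kappa)M$ and $M\to\infty$. Constants $C,c>0$ may depend on $\kappa$ and on other parameters held fixed. We write $\Delta(t)=\prod_{i<j}(t_j-t_i)$.

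The buses perform independent rate 1 Poisson walks on $\mathbb Z_M$ from the sites $0,-1,\dots,1-k$. We condition on the event $\mathcal R$ that they do not meet during $[0,T]$ and occupy the same set of sites at time $T$. A bus need not return to its own site. *Checkpoint* $x$ is the bond from $x$ to $x+1$. On $\mathcal R$ all checkpoints are crossed the same number $W$ of times. Let $t(x)=(t_1(x)<\dots<t_W(x))$ be the arrival times at $x$.

Lift the system periodically to $\mathbb Z$. Number the buses backwards, with bus 1 initially at site $0$. Number the empty sites, or *holes*, forwards, with hole 1 initially at site $1$. The *cell* $(i,j)$ denotes the jump in which bus $i$ passes hole $j$. It occurs at checkpoint $j-i$, and $(i,j)$ and $(i-k,j+m)$ are the same jump on the circle.

At any time, the pairs $(i,j)$ with bus $i$ ahead of hole $j$ form a down-set of $\mathbb Z^2$. The jumps made in a time interval therefore form a difference of two down-sets. A finite set of this form is a *skew shape*. When $W=w$, the set of all jumps, taken modulo the period, is

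$$\mathcal P_w=\{(i,j):\ 1\le\min(i,j)\le w,\ -k\le j-i\le m\},$$

with its two extreme diagonals identified. It has $wM$ cells.

A *filling* of a shape is a function on its cells that is nondecreasing along rows and columns. Its values lie in $[0,1]$ unless stated otherwise. A *uniform filling* is distributed by normalized Lebesgue measure. Let $Z_w$ be the volume of the set of fillings of $\mathcal P_w$, with $Z_0=1$, and put $z_w=T^{wM}Z_w$.

**Lemma 1.** *For the unconditioned walks, $\mathbb P(\mathcal R,\,W=w)=e^{-kT}z_w$. Given $\mathcal R$ and $W=w$, the jump times divided by $T$ form a uniform filling of $\mathcal P_w$. Moreover, $z_w^2\ge z_{w-1}z_{w+1}$.*

*Proof.* The jump $(i,j)$ becomes possible exactly when $(i-1,j)$ and $(i,j-1)$ have entered the down-set. Thus evolutions correspond to fillings, and each has density $e^{-kT}$ in its jump times. This proves the first two claims.

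Neighboring diagonals interlace, and for ordered tuples the indicator of $s_1<t_1<s_2<\dots<t_w$ is $\det(\mathbf 1_{s_i<t_j})$ almost everywhere. By Andréief's identity,

$$Z_w=\int_{0<t_1<\dots<t_w<1}\det(L(t_i,t_j))\,dt,$$

where $L$ is the composition of $m$ kernels $\mathbf 1_{s<t}$ and $k$ kernels $\mathbf 1_{s>t}$. The kernel $L$ is continuous, and the same identity shows that its minors are nonnegative. The matrices $(n^{-1}L(i/n,j/n))_{i,j\le n}$ are thus totally nonnegative, so their eigenvalues are nonnegative [P]. The $w$th elementary symmetric function of these eigenvalues tends to $Z_w$. Newton's inequalities finish the proof. ∎

We compare spacings in a way that needs no unfolding. The *pattern* of $d+1$ consecutive points is the vector of their $d$ gaps divided by the sum of these gaps. For a continuous function $\varphi$ from the closed simplex of patterns to $[0,1]$, put

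$$S(\varphi;t_1,\dots,t_n)=\sum_{i=1}^{n-d}\varphi(\text{pattern of }t_i,\dots,t_{i+d}).$$

Let $\nu_d$ be the law of the pattern of $d$ consecutive gaps under the Palm measure of the sine process. We say that the route has *GUE spacings* if, for all $d$ and $\varphi$,

$$\frac1M\sum_{x\in\mathbb Z_M}\mathbb E\left|\frac{S(\varphi;t(x))}{W}-\nu_d(\varphi)\right|\longrightarrow0,\tag{1}$$

where the quotient is $0$ if $W=0$.

The sine process is ergodic [S], and hence so is its sequence of gaps. Thus (1) implies that the spacings, each divided by the mean of $d$ consecutive spacings, have the Gaudin distribution as $M\to\infty$ and then $d\to\infty$.

We can now state the main results. Put $u=M\log(T/T_*)$, and let $\mathrm{GUE}_w$ be the law on ordered $w$-tuples with density proportional to $\Delta(s)^2e^{-\sum s_i^2/2}$.

**Theorem 1.** *(i) Fix $w\ge1$. Then $\mathbb P(W\ge w)$ tends to $0$ if $u-(2w-1)\log M\to-\infty$, and to $1$ if $u-(2w-1)\log M\to+\infty$.*

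*(ii) If $u/\log M\to\infty$ and $u/M\to0$, then*

$$W\sim\frac{u}{2\log(M/u)}\ \text{ in probability},\qquad \log\sum_wz_w\sim\frac{u^2}{4\log(M/u)}.$$

**Theorem 2.** *Fix $w\ge1$ and $\xi\in(0,1)$, and let $u/\log M\to\tau\in(2w-1,2w+1)$. If $x/m\to\xi$, then*

$$\sqrt{\frac{m}{\xi(1-\xi)}}\left(\frac{t_i(x)}T-\frac xm\right)_{i\le w}\Longrightarrow\mathrm{GUE}_w .$$

*The same holds for $t(-x)$ with $k$ in place of $m$. The ordered positions of the $w$ leading buses at time $\xi T$, centered at $\xi m$ and divided by $\sqrt{m\xi(1-\xi)}$, also converge to $\mathrm{GUE}_w$.*

For $w=2$ the limiting spacing, scaled to have mean one, has density $\frac{32}{\pi^2}s^2e^{-4s^2/\pi}$. This is the Wigner surmise.

**Theorem 3.** *The route has GUE spacings in the sense of (1) if and only if $(T-T_*)/\log M\to\infty$.*

## 3. The Double Scaling Limit

In this section $1\le w\le\kappa M/4$, and we consider a uniform filling of $\mathcal P_w$. The shape splits into two squares and two rectangles:

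$$A=[1,w]^2,\quad R=[1,w]\times[w+1,m],\quad R'=[w+1,k]\times[1,w],\quad B=[1,w]\times[m+1,m+w].$$

Both rectangles run from $A$ to $B$. The union $H=A\cup R\cup R'$ is an ordinary Young diagram and a down-set of $\mathcal P_w$. Let $a=t_w(0)$ be the largest entry of $A$, and $b=t_1(m)$ the smallest entry of $B$. By the symmetry $t_i(x)\mapsto1-t_{w+1-i}(m-x)$, the variables $a$ and $1-b$ have the same law.

For $p,p'\ge w$, let $J(p,p')$ be the Jacobi ensemble with density proportional to

$$\Delta(t)^2\prod_{i=1}^w t_i^{p-w}(1-t_i)^{p'-w}.$$

It is the spectrum of $(G+G')^{-1}G$, where $G,G'$ are independent $w\times w$ complex Wishart matrices with $p,p'$ degrees of freedom [F]. We use the standard bound $\mathbb E\|G-p\|\le C\sqrt{wp}$ [V]. With $n=p+p'$, it gives $G+G'\ge n/2$ outside an event of probability $C\sqrt{w/n}$. Consequently

$$\mathbb E\max_i|t_i-p/n|\le C\sqrt{w/n},\tag{2}$$

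and, when $p=w$, for every $\lambda>0$,

$$\mathbb P(t_w>\lambda w/n)\le C/\lambda+C\sqrt{w/n}.\tag{3}$$

A uniform filling $Y$ of $R$ alone is the linear route of [BBDS], with $w$ buses making $m-w$ jumps each. We use two results from [BBDS, Section 2]. First, for $w\le x\le m-w$, diagonal $x$ of $Y$ has law $J(x,m-x)$. Second, the shifted bus positions at time $\xi$ have the Krawtchouk weights $\Delta(y)^2\prod_i\binom{m-1}{y_i}\xi^{y_i}(1-\xi)^{m-1-y_i}$.

**Lemma 2.** *(i) The entry $a$ is stochastically smaller than the largest point of $J(w,M-w)$.*

*(ii) Let $\eta=a+1-b$. Given the entries outside $R$, the filling of $R$ lies stochastically between $Y-\eta$ and $Y+\eta$.*

*Proof.* We use the Holley–Preston inequality [KR]: if two densities satisfy $f(x\vee y)g(x\wedge y)\ge f(x)g(y)$, then $f$ dominates $g$. Fillings are closed under $\vee$ and $\wedge$.

(i) The density of the entries in $H$ is proportional to the volume of their extensions to $B$, which is a decreasing function. These entries are therefore dominated by a uniform filling of $H$.

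In a uniform filling of $H$, fix the main diagonal $t$. The part on one side of it describes $w$ buses, the $i$th of which makes $m-i$ further jumps. By [BBDS, Lemma 1], its volume is

$$\det\left(\frac{(1-t_j)^{m-i}}{(m-i)!}\right)_{i,j\le w}=\text{const}\cdot\Delta(t)\prod_j(1-t_j)^{m-w}.$$

The other side gives the same expression with $k$ in place of $m$. So the diagonal has law $J(w,M-w)$.

(ii) The outside entries impose on the cells of $R$ lower bounds in $[0,a]$ and upper bounds in $[b,1]$. The conditional law increases with these bounds. It thus lies between the laws of $bY$ and $a+(1-a)Y$. ∎

**Lemma 3.** *For some $c>0$, uniformly in $1\le w\le cM$,*

$$\log z_w=wu-w^2\log(M/w)+O(w^2).\tag{4}$$

*Proof.* Let $V_H$ and $V_B$ be the volumes of the sets of fillings of $H$ and $B$. Filling $H$ below $1-w/M$ and $B$ above it gives

$$Z_w\ge V_HV_B\,(w/M)^{w^2}(1-w/M)^{wM}.$$

By Lemma 2(i) and (3), we can choose $\lambda$ and $c$ so that $b\ge1-\lambda w/M$ with probability at least $\frac12$. Hence

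$$Z_w\le2V_HV_B\,(\lambda w/M)^{w^2}.$$

By the hook formula, the volume of the fillings of a Young diagram is the reciprocal of the product of its hook lengths. This gives $V_B=w^{-w^2}e^{O(w^2)}$ and

$$V_H=\prod_{i,j\le w}\frac1{M+1-i-j}\ \prod_{i=1}^w\frac{(i-1)!^2}{(m-i)!\,(k-i)!}=w^{w^2}\left(\frac{M}{k!\,m!}\right)^we^{O(w^2)}.$$

Stirling's formula gives $k!\,m!/M\asymp T_*^M$, and (4) follows. ∎

*Proof of Theorem 1.* For fixed $w$, (4) gives $z_w/z_{w-1}\asymp e^uM^{-(2w-1)}$. These ratios decrease in $w$ by Lemma 1. Comparison with a geometric series proves (i).

For (ii), put $\ell=\log(M/u)$ and $w_0=u/(2\ell)$. Both tend to infinity. By (4), locally uniformly in $y>0$,

$$\log z_{\lfloor yw_0\rfloor}=w_0^2\ell\,(2y-y^2+o(1)).$$

By log-concavity, the terms with $|w/w_0-1|>\varepsilon$ sum to at most $Cw_0e^{-\varepsilon^2w_0^2\ell/2}z_{\lfloor w_0\rfloor}$. Both assertions follow. ∎

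*Proof of Theorem 2.* By Theorem 1 we may condition on $W=w$. By Lemma 2(i) and (3), $\eta\le M^{-3/4}$ with probability tending to one. A time shift of this size is negligible on the scale $M^{-1/2}$.

The arrival times at $x$ are entries of $R$. The position of bus $i\le w$ differs by $O(w)$ from the number of entries below $\xi$ in row $i$ of $R$, and this number is a decreasing function of the filling. By Lemma 2(ii), the rescaled joint distribution functions therefore have the same limits as for $Y$.

For fixed $w$, the rescaled beta and binomial weights converge to the Gaussian weight, together with all their moments. So both the Jacobi and the Krawtchouk ensemble converge to $\mathrm{GUE}_w$. Exchanging buses and holes gives the claim for $t(-x)$. ∎

## 4. The Spacing Distribution

Since $T_*\asymp M$, the condition in Theorem 3 says that $u/\log M\to\infty$. By Theorem 1(i), this is equivalent to $W\to\infty$ in probability. Taking $\varphi=1$ in (1) shows that it is necessary.

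For sufficiency we may condition on $W=w$, where $w\to\infty$ is an arbitrary sequence. It is enough to prove, for all $d$ and $\varphi$, that

$$\frac1{wM}\sum_x\mathbb E\,S(\varphi;t(x))\longrightarrow\nu_d(\varphi).\tag{5}$$

Indeed, a pattern of $D>d$ positive gaps determines $D-d+1$ patterns of $d$ gaps. Let $\Phi_D$ be the absolute difference between their $\varphi$-average and $\nu_d(\varphi)$. This function is bounded and $\nu_D$-almost everywhere continuous, so (5) extends to it. We have

$$|S(\varphi)/w-\nu_d(\varphi)|\le S(\Phi_D)/w+O(D/w),$$

and $\nu_D(\Phi_D)\to0$ by the ergodic theorem. This gives (1).

By passing to subsequences, we may assume that $w=o(M)$ or that $w\ge cM$. The second case is left to Section 5. The first takes three steps: (a) a universality statement uniform over a class of weights; (b) an estimate for a diagonal of any skew shape; (c) its application to the rectangles $R$ and $R'$.

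**(a)** We begin with orthogonal polynomial ensembles.

**Lemma 4.** *Let $g$ be a polynomial with only real zeros, positive on a bounded open interval $I$. Let $t_1<\dots<t_r$ in $I$ have density proportional to $\Delta(t)^2\prod g(t_i)$. Then $\mathbb E\,S(\varphi;t)/r\to\nu_d(\varphi)$ as $r\to\infty$, uniformly in $g$ and $I$.*

*Proof.* Given any sequence of such ensembles, it suffices to prove convergence along a subsequence.

The field $Q=-\frac1{2r}\log g$ is convex. Its equilibrium measure $\sigma_r$ is therefore supported on an interval. The potential $U(z)=-\int\log|z-s|\,d\sigma_r(s)$ is continuous, and $U+Q$ is constant on the support and no smaller elsewhere in $I$ [ST, Chapters I and IV]. After an affine change of variable and multiplication of $g$ by a constant, the support is $[-1,1]$, and

$$g=e^{2rU}\ \text{ on }[-1,1],\qquad g\le e^{2rU}\ \text{ on }I.$$

On $[-1,1]$ the function $Q=-U$ is convex, at most $\log2$, and bounded in $L^1$. Hence $|Q|\le C$ there. The maximum principle then gives $U(z)\le C-\log(1+|z|)$ everywhere.

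Let $P$ be a polynomial of degree less than $r$ with $\int_I|P|^2g\le1$. The function $P(z)\exp(-r\int\log(z-s)\,d\sigma_r(s))$ is bounded and analytic off $[-1,1]$, and vanishes at infinity. Its boundary values have modulus $|P|\sqrt g$. Cauchy's formula and the Cauchy–Schwarz inequality give

$$|P(z)|^2e^{2rU(z)}\le\frac1{\pi^2}\int_{-1}^1\frac{ds}{|s-z|^2}\le\min\left(\frac1{|\operatorname{Im}z|},\ \frac1{\operatorname{dist}(z,[-1,1])^2}\right).\tag{6}$$

Let $K$ be the Christoffel–Darboux kernel including the weight, so that $K(t,t)=\sup_P|P(t)|^2g(t)$.

We first show that few points lie near or beyond the edges. By (6), the expected number of points farther than $\delta$ from $[-1,1]$ is at most $2/\delta$. The normalizing constant of the ensemble is at least $e^{-Cr^2}$, since $g\ge4^{-r}$ on $[-1,1]$. Now use the bound on $U$ and $|t_i-t_j|\le(1+|t_i|)(1+|t_j|)$. The probability that at least $\varepsilon r$ points lie within $\delta$ of a given edge is then at most $e^{Cr^2}(2\delta)^{\varepsilon r(\varepsilon r-1)}$. Therefore

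$$\lim_{\delta\to0}\liminf_{r\to\infty}\frac1r\int_{|t|<1-\delta}K(t,t)\,dt=1.\tag{7}$$

Next, $Q''(z)=\frac1{2r}\sum(z-y)^{-2}$, where the sum is over the zeros $y$ of $g$, all of which satisfy $|y|\ge1$. Convexity and boundedness give $\int_{-1/2}^{1/2}Q''\le C$. Comparing the sums term by term shows that $Q$ is bounded on compact subsets of the unit disc, uniformly in $r$.

The function $v=-U-\operatorname{Re}Q$ is harmonic in the upper half disc and vanishes on $(-1,1)$. By Schwarz reflection, $\sigma_r$ has a density there, and uniformly on compact subsets

$$v(t+iy)=\pi\sigma_r(t)|y|+O(y^2).$$

Along a subsequence, $\sigma_r$ converges locally uniformly to a continuous function $\sigma$ with $\int\sigma\le1$.

Fix $t\in(-1,1)$ and put $F_r(z)=r^{-1/2}(Pe^{-rQ})(t+z/r)$. By (6),

$$|F_r(z)|\le|\operatorname{Im}z|^{-1/2}e^{\pi\sigma(t)|\operatorname{Im}z|+o(1)}.$$

The right side is locally integrable, so the $F_r$ are locally bounded by the mean value inequality. This holds locally uniformly in $t$. Every limit $F$ is entire, has exponential type at most $\pi\sigma(t)$, and has norm at most $1$ in $L^2(\mathbb R)$. By the Paley–Wiener theorem,

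$$F(0)=\int F(s)\frac{\sin\pi\sigma(t)s}{\pi s}\,ds,\qquad\text{so}\qquad|F(0)|^2\le\sigma(t).\tag{8}$$

Choose $P$ so that $F_r(s)=K(t+s/r,t)/\sqrt{rK(t,t)}$. Then (8) gives $\limsup K(t,t)/r\le\sigma(t)$. Together with (7), this forces $\int\sigma=1$ and $K(t,t)/r\to\sigma(t)$ in $L^1_{\rm loc}$.

Along a subsequence, equality therefore holds in (8) for almost every $t$. The equality case of Cauchy–Schwarz identifies $F$, and we obtain the case $s'=0$ of

$$\frac1rK\left(t+\frac sr,t+\frac{s'}r\right)\longrightarrow\frac{\sin\pi\sigma(t)(s-s')}{\pi(s-s')}.\tag{9}$$

Replacing $t$ by $t+s'/r$ gives (9), in measure in $t$, for each $s'$. The rescaled kernels are analytic and locally bounded. So along a further subsequence, (9) holds locally uniformly in $(s,s')$ for almost every $t$. For such $t$, the points $r(t_i-t)$ converge in law to the sine process of intensity $\sigma(t)$.

Finally,

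$$\frac{S(\varphi)}r=\int\sum_i\mathbf 1_{0\le r(t_i-t)\le1}\ \varphi(\text{pattern of }t_i,\dots,t_{i+d})\,dt .$$

Fatou's lemma and the definition of the Palm measure give $\liminf\mathbb E\,S(\varphi)/r\ge\nu_d(\varphi)\int\sigma=\nu_d(\varphi)$. The same holds for $1-\varphi$, and $S(\varphi)+S(1-\varphi)\le r$. ∎

**(b)** A diagonal of a skew shape need not be an orthogonal polynomial ensemble. The next proof compares its short blocks with such ensembles.

**Lemma 5.** *Let $t_1<\dots<t_n$ be a diagonal of a uniform filling of a skew shape contained in $M$ consecutive diagonals. Put $\theta_i=\log\frac{t_i}{1-t_i}$. For all $\varepsilon,\Lambda>0$,*

$$|\mathbb E\,S(\varphi;t)-n\nu_d(\varphi)|\le\varepsilon n+n\,\mathbb P(\theta_n-\theta_1>\Lambda)+C\left(1+\sqrt{\Lambda M\,\mathbb E(t_n-t_1)}\right),$$

*where $C$ depends only on $\varepsilon$, $d$ and $\varphi$.*

*Proof.* Let $b^q_\alpha(t)=\binom q\alpha t^\alpha(1-t)^{q-\alpha}$. Let $\mathcal C(n,q)$ be the cone of nonnegative combinations of the determinants $\det(b^q_{\alpha_j}(t_i))$ with $0\le\alpha_1<\dots<\alpha_n\le q$. Setting $t_1=0$ or $t_n=1$ maps $\mathcal C(n,q)$ into $\mathcal C(n-1,q)$.

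Integration in $s$ over $t_1<s_1<t_2<\dots<s_n<t_{n+1}$ maps $\mathcal C(n,q)$ into $\mathcal C(n+1,q+1)$. Indeed, the result is the determinant with columns

$$1=\sum_\alpha b_\alpha^{q+1}(t),\qquad\int_0^tb^q_{\alpha_j}=\frac1{q+1}\sum_{\alpha>\alpha_j}b_\alpha^{q+1}(t)\quad(1\le j\le n).$$

Remove the factors $1/(q+1)$, subtract from each column the next one, and expand by multilinearity.

The entries of two neighboring diagonals alternate. Passing from one diagonal to the next is therefore this integration, followed by none, one or both of the two substitutions. By induction, the volume of the fillings on either side of our diagonal lies in $\mathcal C(n,q)$ for some $q\le M$.

Each generator of $\mathcal C(n,q)$ is a positive multiple of $\Delta(t)\prod(1-t_i)^{q-n+1}$ times a Schur polynomial in the $e^{\theta_i}$, of degree at most $q-n+1$ in each variable. Hence $t$ has density

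$$\sum_{\beta\in\{0,\dots,L\}^n}\omega(\beta)\,\Delta(t)^2\prod_it_i^{\beta_i}(1-t_i)^{L-\beta_i},\tag{10}$$

where $L\le2M$ and $\omega\ge0$ is invariant under permutations. We regard the summand as the joint law of $(t,\beta)$.

Integrating by parts against $t_n(1-t_n)$ gives

$$\mathbb E\Big[\beta_n+1-(L+2)t_n+2t_n(1-t_n)\sum_{j<n}\frac1{t_n-t_j}\Big]=0.$$

The last term is nonnegative, and the corresponding term for $t_1$ is nonpositive. Thus

$$\mathbb E(\beta_n-\beta_1)\le(L+2)\,\mathbb E(t_n-t_1).\tag{11}$$

Put $\bar\beta_i=\mathbb E[\beta_i\mid t]$ and $\zeta_{ij}=(\theta_j-\theta_i)(\beta_j-\beta_i)$. Exchanging $\beta_i$ and $\beta_j$ multiplies the summand in (10) by $e^{-\zeta_{ij}}$. Therefore

$$(\theta_j-\theta_i)(\bar\beta_j-\bar\beta_i)=\mathbb E[\zeta_{ij}\tanh(\zeta_{ij}/2)\mid t].\tag{12}$$

In particular, $\bar\beta_i$ is nondecreasing in $i$.

Choose $r\ge(d+1)/\varepsilon$ so that the error in Lemma 4 is at most $\varepsilon$. Consider the blocks of indices $[p,p']\subset[1,n]$ with $p'=p+r+1$ and $p=1,r+2,2r+3,\dots$. Call a block *good* if

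$$|\beta_i-\beta_p|\,(\theta_{p'}-\theta_p)\le\varepsilon/r\qquad\text{for }p<i<p'.$$

Each $\theta_i$ in the block is at distance at least $\frac12(\theta_{p'}-\theta_p)$ from one of the two ends. A bad block therefore contains a pair with $|\zeta_{ij}|\ge\varepsilon/(4r)$. By (12) and monotonicity, its conditional probability given $t$ is at most $\min(1,C\chi_p)\le C\sqrt{\chi_p}$, where $\chi_p=(\theta_{p'}-\theta_p)(\bar\beta_{p'}-\bar\beta_p)$. By Cauchy–Schwarz,

$$\sum_p\sqrt{\chi_p}\le\sqrt{(\theta_n-\theta_1)(\bar\beta_n-\bar\beta_1)}.$$

With (11), the expected number of bad blocks is at most

$$\frac nr\,\mathbb P(\theta_n-\theta_1>\Lambda)+C\sqrt{\Lambda M\,\mathbb E(t_n-t_1)}.$$

Now condition on $\beta$ and on all points except the $r$ inner points of a block. This determines whether the block is good. If it is, the inner points have, up to a factor between $e^{-2\varepsilon}$ and $e^{2\varepsilon}$, the density of Lemma 4 with $I=(t_p,t_{p'})$ and

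$$g(s)=s^{\beta_p}(1-s)^{L-\beta_p}\prod_{j\le p\text{ or }j\ge p'}(s-t_j)^2 .$$

A good block thus contributes $r\nu_d(\varphi)+O(\varepsilon r)$ to $S(\varphi;t)$ in conditional mean. A bad block contributes an error of at most $r$. The patterns not contained in the interior of a block number at most $\varepsilon n+C$. Renaming $\varepsilon$ completes the proof. ∎

**(c)** Let $w\to\infty$ with $\rho=\sqrt{w/M}\to0$. Fix $\delta>0$ and let $2\delta\le x/m\le1-2\delta$. Lemma 2 and (2) give

$$\mathbb E\,\eta\le C\rho,\qquad\mathbb E\max_i|t_i(x)-x/m|\le C\rho .$$

So with probability tending to one, $a<\delta<t_1(x)$ and $t_w(x)<1-\delta<b$.

Condition on the two sets of cells with entries below $\delta$ and above $1-\delta$. This determines whether the event just described occurs. If it does, the remaining cells of $R$ form a skew shape, uniformly filled in $[\delta,1-\delta]$, and $t(x)$ is one of its diagonals.

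Rescale this interval to $[0,1]$ and apply Lemma 5 with $\Lambda=\rho\sqrt w$. Since $\theta_w-\theta_1=O(\rho)$ in probability, averaging with Jensen's inequality gives

$$|\mathbb E\,S(\varphi;t(x))-w\nu_d(\varphi)|\le\varepsilon w+o(w)+Cw^{3/4},$$

uniformly in these $x$. The same argument applies to $R'$. Letting $\varepsilon,\delta\to0$ proves (5) when $w=o(M)$.

## 5. Long Journeys

It remains to prove (5) when $w\ge cM$. Traffic may now be present all around the circle at once, so conditioning need not produce a skew shape. We will delete a small fraction of the cells to obtain one, and show that the deletion does not affect the spacings.

Put $N=wM$, and let $X$ be a uniform filling of $\mathcal P_w$ with values in $[0,w]$. We write $h$ for differential entropy and $|\cdot|$ for volume or cardinality. A *step* is the difference between the entries of two adjacent cells. A *gap* is the difference between consecutive entries on a diagonal.

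**(a) Short steps are rare.** With $\gamma=w/(w+M)$, the function $\gamma(mi+kj)/M$ is a filling of $\mathcal P_w$. Its values lie in $[\gamma,w-\gamma]$ and its steps are at least $\gamma\kappa$. Hence $h(X)\ge N\log(\gamma\kappa)\ge-CN$.

Replace the jump times of each bus by their increments, the first being measured from $0$. This change of variables preserves volume, and the increments sum to at most $kw\le N$. Gibbs' inequality, relative to the product of the densities $(\pi s)^{-1/2}e^{-s}$, gives

$$h(X)\le CN-\tfrac12\,\mathbb E\sum\log_+(1/\text{increment}).$$

The same holds for the holes. So for $0<\delta<1$,

$$\mathbb E\,\#\{\text{steps}\le\delta\}\le\frac{CN}{\log(1/\delta)}.\tag{13}$$

**(b) Cutting the circle.** Divide $[0,w]$ into $J=\lceil wM^{-2/3}\rceil$ windows of equal length $\ell\sim M^{2/3}$. Let $\mathcal F$ record which cells fall in each window. Given $\mathcal F$, the windows are independent. The cells $\mathcal S$ of a window are filled uniformly, and we write $\Pi$ for the polytope of their fillings with values in that window. Unlabelled sums below run over the windows.

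Fix a checkpoint $y$. In each window, let $\mathcal D$ consist of the cells whose bus or whose hole crosses $y$ during that window, and put $\mathcal S'=\mathcal S\setminus\mathcal D$. We claim that $y$ can be chosen so that

$$\mathbb E\sum|\mathcal D|=o(N).\tag{14}$$

A bus making $n\le M^{5/6}$ jumps in a window crosses at most a fraction $M^{-1/6}$ of the checkpoints. If instead $n>M^{5/6}$, at least $n/3$ of its steps in the window are at most $2\ell/n\le2M^{-1/6}$. By (13), buses of the second kind account for $O(N/\log M)$ cells in expectation. The same applies to holes. Averaging over $y$ proves (14).

Suppose that the buses ahead of $y$ on $\mathbb Z$ are those with $i\le i_0$ at the start of a window, and those with $i\le i_1$ at its end. Listing the buses and holes that stay between $y$ and $y+M$ shows that $\mathcal S'$ is the intersection of the lift of $\mathcal S$ with the rectangle

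$$(i_1-k,\ i_0]\times(i_1+y,\ i_0+y+m].$$

Thus $\mathcal S'$ is a skew shape within at most $k$ rows and $m$ columns. None of its cells is comparable with a cell of another periodic copy. Every filling of $\mathcal S'$ therefore extends to $\mathcal S$: give a cell the largest entry of $\mathcal S'$ below it, or the start of the window if there is none. In other words, the polytope $\Pi'$ of fillings of $\mathcal S'$ is the coordinate projection of $\Pi$.

The Rogers–Shephard inequality [RS] states that for a convex body in $\mathbb R^n$ and an orthogonal projection with $j$-dimensional fibers, the volume of the image times the volume of any fiber is at most $\binom nj$ times the volume of the body. So, given $\mathcal F$, the restriction $X'$ of $X$ to $\mathcal S'$ has density at most $\binom{|\mathcal S|}{|\mathcal D|}/|\Pi'|$. By (14),

$$\mathbb E\sum\big(\log|\Pi'|-h(X'\mid\mathcal F)\big)\le\mathbb E\log\binom{N}{\sum|\mathcal D|}=o(N).\tag{15}$$

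Given $\mathcal F$, let $Y$ be uniform on $\Pi'$ in each window, independently. We check that $Y$ also satisfies (13). The numbers of crossings of each checkpoint in each window determine $\mathcal F$, so $\mathcal F$ has at most $4^N$ atoms. A fiber of $\Pi\to\Pi'$ has volume at most $e^{\ell M}$, since $n$ ordered entries on a diagonal have volume at most $\ell^n/n!\le e^\ell$. Hence

$$\mathbb E\sum\log|\Pi'|\ge h(X)-N\log4-N\ge-CN,$$

and the argument of (a) applies, with increments measured from the start of each window.

The set of entries of $Y$ in a window is distributed as at most $M^2$ independent uniform points. So Lemma 5 applies to each diagonal with $\Lambda=6\log M$, and the exceptional probability is $O(1/M)$. There are at most $MJ$ diagonals in all, and $MJ\sqrt{M\log M}=o(N)$. With (14), we obtain

$$\mathbb E\sum\ \sum_{\text{diagonals of }\mathcal S'}S(\varphi;Y)=N\nu_d(\varphi)+o(N).\tag{16}$$

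**(c) Comparison of $X$ and $Y$.** Fix a large integer $s>d$. Call a cell $v\in\mathcal S'$ *interior* if $v+[-s-1,s+1]^2\subset\mathcal S'$. This holds as soon as $v\pm(s+1,s+1)\in\mathcal S'$, so only $O(sMJ)=o(N)$ cells of the shapes $\mathcal S'$ are not interior.

For interior $v$, let $g_1,\dots,g_d$ be the gaps that follow $v$ on its diagonal, and let $\varphi_v$ be $\varphi$ of their pattern. By (14) and (16), it suffices to compare the expectations of $\sum_v\varphi_v(X)$ and $\sum_v\varphi_v(Y)$.

Let $B_v=v+[-s,s]^2$. Given the entries outside $B_v$, those inside are uniform on a polytope $\Omega_v$, which depends only on the entries adjacent to $B_v$. This is true for both $X$ and $Y$. We need two facts about these polytopes.

*First, for most $v$, each $g_l$ has minimum zero on $\Omega_v$.* Let $g_l$ run from the cell $v^-$ to $v^+=v^-+(1,1)$. Suppose that the entries at $v^+-(s,0)$ and $v^+-(0,s)$ are smaller than the entry at $v^-$. Then so are the entries of all cells adjacent to $B_v$ that lie below $v^+$. We may therefore truncate all entries of $B_v$ at cells $\le v^+$ to be at most the entry at $v^-$. The result lies in $\Omega_v$ and has $g_l=0$.

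If the supposition fails, then $s$ consecutive steps ending at $v^+$ have sum at most $g_l$. Either $g_l>\sqrt s$, or half of these steps are at most $2/\sqrt s$. The sum of all gaps is at most $N$, and (13) holds. So for both $X$ and $Y$, the expected number of exceptional cells $v$ is at most $CN/\log s$, with $C$ independent of $s$.

*Second, the polytopes for $X$ and $Y$ can be coupled so that most are nearly translates of each other.* Condition on $\mathcal F$, fix a window, and restrict $v$ to one residue class modulo $2s+2$ in each coordinate. The blocks $B_v$ are then disjoint and nonadjacent. Let $\bar X,\bar Y$ be the entries of $X,Y$ on the other cells of $\mathcal S'$, and put $V=\sum_v\log|\Omega_v|$.

Couple $\bar X$ and $\bar Y$ optimally for the quadratic cost, and let $\bar Z=(\bar X+\bar Y)/2$. Displacement convexity [Mc] gives $h(\bar Z)\ge\frac12(h(\bar X)+h(\bar Y))$. The chain rule and Gibbs' inequality give

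$$h(\bar X)+\mathbb EV(\bar X)=h(X'),\qquad h(\bar Z)+\mathbb EV(\bar Z)\le\log|\Pi'|=h(\bar Y)+\mathbb EV(\bar Y).$$

Write $\Omega=\Omega_v(\bar X)$ and $\Omega'=\Omega_v(\bar Y)$. Since $\Omega_v(\bar Z)\supset\frac12(\Omega+\Omega')$, these relations imply

$$\mathbb E\sum_v\log\frac{|\frac12(\Omega+\Omega')|}{\sqrt{|\Omega|\,|\Omega'|}}\le\tfrac12\big(\log|\Pi'|-h(X')\big).\tag{17}$$

Each logarithm on the left is nonnegative by the Brunn–Minkowski inequality. We use the stability of that inequality [FMP] in the fixed dimension $n=(2s+1)^2$: for every $\delta\in(0,1)$, if the logarithm is small enough in terms of $n$ and $\delta$, there is a vector $z$ with

$$|\Omega\,\triangle\,(\Omega'+z)|\le\delta\min(|\Omega|,|\Omega'|).\tag{18}$$

Sum (17) over windows and residue classes, and use (15). For fixed $s$ and $\delta$, the expected number of cells at which (18) fails is $o(N)$.

Now suppose that (18) holds, and that the linear function $g_l$ has ranges $[0,L]$ on $\Omega$ and $[0,L']$ on $\Omega'$. Shrinking $\Omega$ towards a minimizer or a maximizer of $g_l$ shows that

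$$\lambda^n\le\frac{|\Omega\cap\{g_l\le\lambda L\}|}{|\Omega|}\le n\lambda\qquad(0\le\lambda\le1),\tag{19}$$

and likewise for $\Omega'$. If $g_l(z)\ge0$, the set $\Omega\cap\{g_l<g_l(z)\}$ misses $\Omega'+z$. Then (18) and (19) give $g_l(z)\le\delta^{1/n}L$. If $g_l(z)<0$, we get $|g_l(z)|\le\delta^{1/n}L'$ in the same way.

By (18), we can couple the two fillings of $B_v$ so that they differ by $z$ with probability at least $1-\delta$. By the upper bound in (19), outside an event of probability $\delta+dn\delta^{1/(2n)}$,

$$|g_l(X)-g_l(Y)|\le\delta^{1/(2n)}\max(g_l(X),g_l(Y))\qquad(1\le l\le d).$$

Since $\varphi$ is uniformly continuous, the conditional means of $\varphi_v(X)$ and $\varphi_v(Y)$ differ by at most $\varepsilon$ once $\delta$ is small. Adding the exceptional cells, we find

$$\Big|\mathbb E\sum_v\varphi_v(X)-\mathbb E\sum_v\varphi_v(Y)\Big|\le\varepsilon N+\frac{CN}{\log s}+o(N),$$

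where $v$ runs over the interior cells of all windows. Let $M\to\infty$, then $\varepsilon\to0$, then $s\to\infty$. This proves (5) for $w\ge cM$, and completes the proof of Theorem 3. ∎
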